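# Black-box complexity of analytic local minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations are needed to find an $\epsilon$-approximate local minimum, in Vavasis's first-order sense, of an analytic function on the unit cube. The usual lower bounds hide a valley that leaves no trace at distant points, which an analytic function cannot do. Fix the dimension $n\ge2$, suppose the function is bounded by $M$ on a fixed complex neighborhood of the cube, and let $L=\log(M/\epsilon)$. Our main result is that the complexity for deterministic algorithms with exact values and gradients is $L^{n-1}$, up to powers of $\log L$. For randomized algorithms we prove a lower bound with exponent $\lfloor (n-1)/2\rfloor$.

The lower bounds rest on a simulation lemma that turns exact evaluations of analytic functions into queries on a finite grid. The same lemma shows that fixed points of analytic maps have exponent $n-1$, with or without randomization.

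## 1 Black box model for analytic functions

Vavasis [1990] proved his lower bound for black-box local minimization by hiding a narrow "riverbed" in a hillside. His functions are assembled from pieces, so an evaluation says nothing about distant parts of the riverbed. Many objective functions, however, are given by analytic formulas. An analytic function is determined by its behavior near one point, and a cluster of exact evaluations can be used to extrapolate far away. It is natural to ask whether a riverbed can still be hidden, and what local minimization then costs.

Let $I^n=[0,1]^n$, and let $\Omega$ be the set of $\mathbf z\in\mathbb C^n$ with every $z_i$ at distance less than 1 from $[0,1]$.

**Definition.** *The class $\mathcal A(M)$ consists of the functions $f:I^n\to\mathbb R$ that extend holomorphically to $\Omega$ with $|f|\le M$.*

A *query* returns the exact values of $f$ and $\nabla f$ at a point of $I^n$. We count only queries. The goal is an *$\epsilon$-KKT point*, that is, a point $\mathbf x$ with

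$$\partial_i f(\mathbf x)\le\epsilon\ \text{ whenever } x_i>0,\qquad \partial_i f(\mathbf x)\ge-\epsilon\ \text{ whenever } x_i<1 .$$

Vavasis shows that this is equivalent to his notion of an $\epsilon$-approximate local minimum, up to an arbitrarily small change in $\epsilon$.

Throughout, $n\ge2$ is fixed, implied constants may depend on $n$, and $L=\log(M/\epsilon)$ is large. Unmarked norms and distances refer to the $\infty$-norm. A randomized algorithm must succeed with probability at least $2/3$ on every input.

Interpolating $f$ on the whole cube takes $O(L^n)$ queries. We show that a deterministic algorithm can save one factor of $L$ and essentially no more. Section 2 gives an algorithm that uses $O(L^{n-1})$ queries, with an extra factor $\log L$ when $n=2$. Section 3 contains the simulation lemma. Section 4 uses it to prove the deterministic lower bound $\Omega((L/\log L)^{n-1})$ and a weaker randomized one. Section 5 treats global minima and fixed points.

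The lower bound is the main contribution, and it faces two obstacles. First, it is not enough to approximate each member of a finite hard family by an analytic function, since one exact value would typically identify the approximant. Second, saddle points count as solutions, so we cannot simply interpolate a hard instance of discrete local search.

The earlier work known to us assumes finitely many derivatives. For Lipschitz gradients, Bubeck and Mikulincer [2020] and Hollender and Zampetakis [2023] settled the planar exponent, and arXiv:2612.42959 treats higher fixed dimensions. Higher finite smoothness is studied by Zhou, Sugiyama and Suzuki [2026] and in arXiv:2612.44190 and arXiv:2612.46252. Lower bounds for those larger classes do not carry over to $\mathcal A(M)$, where the complexity is polylogarithmic. We know of no earlier determination of the exponent for analytic objectives with $n\ge2$.

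Several ingredients are borrowed. Our algorithm is the cut-and-flow method of Bubeck and Mikulincer with Chebyshev interpolation on the cuts. The dimension count in Lemma 1 is in the spirit of Landau's [1967] density theorems. Lemma 5 adapts the separator adversary of Llewellyn, Tovey and Trick [1989], and Lemma 6 uses the clocked paths of Zhang [2006].

## 2 An algorithm for analytic local minimization

We first recall the cost of interpolation. Consider a facet of a box in $I^n$ whose sides are at most $2^{-k}$. In each variable, $\Omega$ contains the Bernstein ellipse of parameter $2^{k+1}$ about the corresponding side. Hence the Chebyshev coefficient of $f$ on the facet with multi-index $\nu$ is at most $2^nM2^{-(k+1)\|\nu\|_1}$ in magnitude. The error of tensor Chebyshev interpolation is at most twice the sum of the magnitudes of the omitted coefficients (see Trefethen [2013]). Consequently, if $\log(M/\eta)=O(L)$, we can approximate $f$ on the facet within $\eta$ using

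$$O\big((1+L/(k+1))^{n-1}\big) \tag{1}$$

queries.

By Cauchy's estimates, $\nabla f$ has Lipschitz constant $M_1=2nM$ on $I^n$, in both the $\infty$-norm and the 2-norm. Put $\eta=\epsilon^2/(24M_1)$.

Call a facet of a box *inner* if it is not contained in the boundary of $I^n$. The algorithm maintains a box $B$ and a point $\mathbf x\in B$ such that $f(\mathbf x)$ is strictly smaller than every value of $f$ on the inner facets of $B$. Initially $B=I^n$ and $\mathbf x$ is arbitrary. Each round has three steps.

1. Bisect a longest side of $B$. Interpolate $f$ within $\eta$ on the cut, and let $\mathbf y$ minimize the interpolant there. Let $\mathbf x'$ be whichever of $\mathbf x,\mathbf y$ has the smaller value of $f$.
2. Let $\mathbf x^+$ be the projection of $\mathbf x'-\nabla f(\mathbf x')/M_1$ onto $I^n$. If $\|\mathbf x^+-\mathbf x'\|\le\epsilon/(2M_1)$, output $\mathbf x^+$.
3. Otherwise replace $\mathbf x$ by $\mathbf x^+$, and $B$ by the half that contains $\mathbf x^+$.

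The output is correct. Indeed, if $x_i^+>0$, then $\partial_if(\mathbf x')\le M_1\|\mathbf x^+-\mathbf x'\|$, so $\partial_if(\mathbf x^+)\le\epsilon$. The other condition is symmetric.

To check the invariant, put $\mathbf d=\mathbf x^+-\mathbf x'$. Since $\nabla f(\mathbf x')^T\mathbf d\le-M_1\|\mathbf d\|_2^2$, we have

$$f(\mathbf x'+\theta\mathbf d)\le f(\mathbf x')-\tfrac12\theta M_1\|\mathbf d\|_2^2\qquad(0\le\theta\le1).$$

Thus the segment from $\mathbf x'$ to $\mathbf x^+$ meets no inner facet, and $\mathbf x^+\in B$. If step 3 is reached, then $f(\mathbf x^+)<f(\mathbf x')-3\eta$. On the other hand, $f(\mathbf x')$ exceeds the minimum on the cut by at most $2\eta$. So the invariant is preserved.

Because $\mathbf x'$ and $\mathbf x^+$ both lie in $B$, the algorithm halts once the sides of $B$ are at most $\epsilon/(2M_1)$. The sides are halved every $n$ rounds, so the total cost is of the order of the sum of (1) over $0\le k\le O(L)$. This gives our upper bound.

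**Theorem 1.** *Fix $n\ge2$. An $\epsilon$-KKT point of $f\in\mathcal A(M)$ can be found deterministically with $O(L^{n-1})$ queries if $n\ge3$, and with $O(L\log L)$ queries if $n=2$.*

## 3 Hiding information in an analytic function

In this section we show that exact queries can be answered by inspecting few cells of a grid. The cells inspected need not be near the query points, but their total number is proportional to the number of queries.

Let $R=13n$ and $N=R(2q+1)$, where $q$ is a large integer. All functions in this section have period $N$ in each variable. A *polynomial* is a real trigonometric polynomial with this period, and its degree is its largest degree in any one variable. For a polynomial $p$ of degree $d$, Bernstein's inequalities give

$$\sup|\partial_ip|\le\frac{2\pi d}{N}\sup|p|,\qquad |p(\mathbf x+\mathrm i\mathbf y)|\le e^{2\pi d\|\mathbf y\|_1/N}\sup|p|, \tag{2}$$

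where the suprema are over real points. A *cell* is a unit cube centered at an integer point, and we name it by its center. There are $N^n$ cells per period.

Let $r=0.01$ and $j=\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large constant depending on $n$. Define the smoothing kernel

$$\phi(\mathbf x)=\text{const}\cdot\prod_{i=1}^n\left(\frac{\sin(250\pi x_i)}{250N\sin(\pi x_i/N)}\right)^{2j},$$

normalized to have integral 1 over a period. It is a nonnegative polynomial of degree at most $250jN$. Each quotient is $O(1)$-Lipschitz and equals 1 at 0, so the normalizing constant is $O(j^n)$. Each quotient also has magnitude at most 1 everywhere, and at most $1/5$ for $r\le|x_i|\le N/2$. Hence

$$\phi(\mathbf x)\le O(j^n)\,25^{-j}\quad\text{if }\mathbf x\text{ is at distance at least } r\text{ from }N\mathbb Z^n. \tag{3}$$

The first lemma provides multipliers that vanish exactly at the query points and are almost 1 near a given cell.

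**Lemma 1.** *For each finite set $Z\subset\mathbb R^n$, one can declare certain cells to be blocked by $Z$, so that the following hold.*

*(a) At most $16R^n|Z|$ cells are blocked by $Z$, and a cell blocked by $Z$ is blocked by every superset of $Z$.*

*(b) If $\mathbf c$ is not blocked by $Z$, there is a polynomial $G_{\mathbf c,Z}$ of degree at most $jN$ that vanishes on $Z$ together with its gradient. It satisfies $|1-G_{\mathbf c,Z}|\le3\cdot2^{-j}$ within distance 1 of the center $\mathbf c$, and $|1-G_{\mathbf c,Z}|\le3\cdot9^j$ everywhere.*

**Proof.** Give the polynomials of degree at most $q$ the inner product

$$\langle p,p'\rangle=R^{-n}\sum_{\mathbf c}p(\mathbf c)p'(\mathbf c),$$

where the sum is over the cells. The reproducing kernel of this space is the normalized Dirichlet kernel

$$D_{\mathbf y}(\mathbf x)=\prod_{i=1}^n\frac{\sin(\pi(x_i-y_i)/R)}{(2q+1)\sin(\pi(x_i-y_i)/N)}.$$

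That is, $p(\mathbf y)=\langle p,D_{\mathbf y}\rangle$. Since $D_{\mathbf y}(\mathbf y)=1$, every $p$ satisfies $\sup|p|\le\langle p,p\rangle^{1/2}$. By (2), $|1-D_{\mathbf c}|\le n\pi/R<1/4$ within distance 1 of $\mathbf c$.

Let $\Pi$ be the orthogonal projection onto the span of $\{D_{\mathbf y}:\mathbf y\in Z\}$. Declare $\mathbf c$ blocked if $\langle\Pi D_{\mathbf c},\Pi D_{\mathbf c}\rangle>1/16$. This condition is preserved when $Z$ grows. If $v_1,\dots,v_s$ is an orthonormal basis of the span, then

$$\sum_{\mathbf c}\langle\Pi D_{\mathbf c},\Pi D_{\mathbf c}\rangle=\sum_{i=1}^s\sum_{\mathbf c}v_i(\mathbf c)^2=R^ns\le R^n|Z|.$$

This proves (a).

If $\mathbf c$ is not blocked, put $F=D_{\mathbf c}-\Pi D_{\mathbf c}$. This polynomial vanishes on $Z$ and is uniformly within $1/4$ of $D_{\mathbf c}$. So $|1-F|\le1/2$ within distance 1 of $\mathbf c$, and $|1-F|\le3$ everywhere. Then

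$$G_{\mathbf c,Z}=\big(1-(1-F)^j\big)^2$$

has the properties in (b). ∎

A *landscape* is a measurable periodic function $a$, with values in $\mathbb R$ or $\mathbb R^n$, such that $\|a\|\le2N$. To *read* a cell is to learn the restriction of $a$ to it. Put $d=251jN$. A *copy* of $a$ is a polynomial of degree at most $d$ whose values and first partial derivatives are everywhere within $N^{-n-1}$ of those of the convolution $a*\phi$. Vector-valued functions are treated coordinatewise.

**Lemma 2 (simulation).** *Suppose a set $S(a)$ is attached to each landscape $a$ in some family. Suppose an algorithm, given any copy of any $a$ in the family, finds a point of $S(a)$ with at most $Q\le N^n$ queries. Then there is a procedure that finds a point of $S(a)$ by reading at most $16R^nQ$ cells of $a$. If the algorithm is deterministic, so is the procedure. If the algorithm succeeds with probability at least $2/3$, the procedure succeeds with probability at least $3/5$.*

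**Proof.** Write $a*\phi=\sum_{\mathbf c}a_{\mathbf c}$, where $a_{\mathbf c}$ is the convolution with $\phi$ of the restriction of $a$ to cell $\mathbf c$. We have $\|a_{\mathbf c}\|\le2N$ everywhere. By (3), $\|a_{\mathbf c}\|\le O(Nj^n)25^{-j}$ beyond distance 1 from $\mathbf c$. Since $9/25<1/2$, Lemma 1(b) gives

$$\sup\|a_{\mathbf c}(1-G_{\mathbf c,Z})\|=O(N2^{-j}) \tag{4}$$

whenever $Z$ does not block $\mathbf c$.

Let $\mathbf x_1,\mathbf x_2,\dots$ be the query points, and let $Z_t=\{\mathbf x_1,\dots,\mathbf x_t\}$, with $Z_0=\emptyset$. Let $Z(\mathbf c,t)$ be the last of $Z_0,\dots,Z_t$ that does not block $\mathbf c$. Define

$$f_t=\sum_{\mathbf c}a_{\mathbf c}\,G_{\mathbf c,Z(\mathbf c,t)}.$$

This polynomial has three properties.

1. Its value and gradient at $\mathbf x_t$ can be computed by reading only the cells blocked by $Z_t$. Every other term vanishes there together with its gradient.
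2. For $s\le t$, the polynomials $f_s$ and $f_t$ have the same value and gradient at $\mathbf x_s$. A cell blocked by $Z_s$ contributes the same term to both, and any other cell contributes terms that vanish at $\mathbf x_s$ together with their gradients.
3. For large $C_0$, (4) gives $\sup\|f_t-a*\phi\|\le N^{-6n}$. By (2), $f_t$ is a copy of $a$.

In the deterministic case, the procedure answers query $t$ according to $f_t$. By property 1 and Lemma 1(a), it reads at most $16R^nQ$ cells. By properties 2 and 3, the resulting run is a run of the algorithm on one copy of $a$, namely the last $f_t$. Its output therefore lies in $S(a)$.

In the randomized case the input must be chosen independently of the algorithm's coins. Let $W$ be a standard Gaussian element of the space of polynomials of degree at most $d$, with the norm $\|\cdot\|_{L^2}$ of normalized Lebesgue measure on a period. Let $\gamma=N^{-4n}$. The space has dimension at most $N^{2n}$, so Markov's inequality and Cauchy–Schwarz give $\sup\|W\|=O(N^{2n})$ with probability at least $0.99$. On this event $a*\phi+\gamma W$ is a copy of $a$, by (2). Hence the algorithm, run on $a*\phi+\gamma W$ for at most $Q$ queries, succeeds with probability at least $0.66$. Call this the *true run*.

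The procedure samples $W$ itself and answers query $t$ according to $f_t+\gamma W$, again for at most $Q$ queries. To compare this with the true run, fix $a$ and the algorithm's coins, and reveal the answers one scalar at a time.

A given history determines $f_t$ and the linear functional $\ell$ to be evaluated next. By property 2, all earlier answers of the procedure are also answers for $f_t+\gamma W$. Write $\ell=\ell'+\ell''$, where $\ell'$ is in the span of the earlier functionals and $\ell''$ is orthogonal to that span. In both runs, $\ell'$ contributes the same linear combination of earlier answers. The contribution of $\ell''$ is conditionally Gaussian with variance $\gamma^2\|\ell''\|_{L^2}^2$, and its means in the two runs differ by

$$|\ell''(f_t-a*\phi)|=O(N^{-6n})\,\|\ell''\|_{L^2}.$$

If $\ell''=0$, the two answers coincide. By the chain rule, the relative entropy between the two transcripts is $O(QN^{-12n}/\gamma^2)=o(1)$. Pinsker's inequality finishes the proof. ∎

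## 4 A lower bound for analytic local minimization

We now construct landscapes whose copies have approximate KKT points only at a hidden place. The construction has a geometric part and a combinatorial part.

Put $K=N-2$. We define the landscape on the cells $\{0,\dots,K+1\}^n$, extend it periodically, and minimize over the cube $P=[\frac12,K+\frac12]^n$. The last coordinate is called vertical, and the cells of $P$ with a given last coordinate form a *layer*.

A *riverbed* is a sequence of distinct cells $\mathbf c_{-1},\mathbf c_0,\mathbf c_1,\dots$ that begins with

$$(1,\dots,1,0),\quad(1,\dots,1,1),\quad(1,\dots,1,2)$$

and thereafter stays in $P$. Consecutive cells share a facet, and no step goes downward. The last cell is the *sink*. Within a layer the riverbed may wander freely.

Let $\rho(\mathbf x)$ be the distance from $\mathbf x$ to the *center line*, the polygonal line through the centers of these cells. If $\rho(\mathbf x)<1/2$, then $\mathbf x$ lies in a riverbed cell, and $\rho(\mathbf x)$ is the distance to the part of the center line in that cell.

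Suppose the center line enters $\mathbf c_i$ in the unit direction $\boldsymbol\alpha$ and leaves in the unit direction $\boldsymbol\beta$. (In the two end cells, take $\boldsymbol\alpha=\boldsymbol\beta$.) On this cell define

$$\sigma(\mathbf x)=i+\tfrac14(\boldsymbol\alpha+\boldsymbol\beta)^T(\mathbf x-\mathbf c_i).$$

Thus $\sigma$ increases at rate at least $1/4$ along both $\boldsymbol\alpha$ and $\boldsymbol\beta$, and it jumps upward from each riverbed cell to the next. Also put $\bar\rho(\mathbf x)=\max_{i<n}|x_i-1|$.

Let $\psi(\rho)=\operatorname{median}\{0.05,\rho,0.3\}$. Let $\lambda$ and $\kappa$ be the piecewise linear interpolants of

$$\lambda(0.15)=0,\quad\lambda(0.2)=1;\qquad\kappa(0.15)=-1,\quad\kappa(0.2)=\kappa(0.4)=1,\quad\kappa(0.45)=0,$$

constant beyond their extreme breakpoints. With $\tau=1/(100N^n)$, the landscape is

$$a(\mathbf x)=25\,\psi(\rho)+\lambda(\rho)\,x_n+\tau\kappa(\rho)\,\sigma+\tau\bar\rho\,\max(0,1-x_n). \tag{5}$$

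The third term is zero outside the riverbed. It makes the floor of the valley descend toward the sink while the rim ascends, and the ascent of the rim prevents saddle points there. The fourth term drains the bottom face into the riverbed.

Note that $\tau|\sigma|\le0.01$ and $\tau\bar\rho\le0.01$. The restriction of $a$ to a cell is determined by the cell's *label*: whether it is in the riverbed and, if so, its index, predecessor and successor.

**Lemma 3.** *Let $\mathbf x\in P$ be at distance more than $r$ from the sink cell, and let $X$ be the open box of radius $r$ about $\mathbf x$. There is a vector $\mathbf v$ with $\|\mathbf v\|\le1$ such that $-\mathbf v$ is a feasible direction at $\mathbf x$ and $\partial_{\mathbf v}a\ge\tau/4$ on $X$, in the sense of distributions.*

**Proof.** We begin with two geometric facts, valid when $\rho(\mathbf x)\le0.35$. In this situation $\rho\le0.36$ on $X$. So either $X$ lies inside one riverbed cell $\mathbf c$, or it straddles a single facet, of such a cell $\mathbf c$, that the center line crosses. If $X$ straddles a facet, or if the center line is straight in $\mathbf c$, then $\rho$ on $X$ is the distance to an axis-parallel line. Otherwise, choose coordinates $\mathbf y$ centered at $\mathbf c$ with $\boldsymbol\alpha=\mathbf e_1$ and $\boldsymbol\beta=\mathbf e_2$. Then

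$$\rho(\mathbf y)=\max\big\{y_1,\ -y_2,\ \min(-y_1,y_2),\ |y_3|,\dots,|y_n|\big\}. \tag{6}$$

*First fact.* There is a *forward* coordinate direction, not pointing downward, along which $\psi(\rho)$ is nondecreasing on $X$ and $\sigma$ increases at rate at least $1/4$. In the straight cases, take the direction of the center line. In case (6), $\psi(\rho)$ can decrease along $\mathbf e_1$ only where $0.05\le\rho=-y_1\le y_2$. It can decrease along $\mathbf e_2$ only where $0.05\le\rho=-y_2$. The box $X$ cannot meet both regions, so one of these two directions works. Reversing the center line gives a *backward* direction, along which $\psi(\rho)$ is nondecreasing and $\sigma$ decreases at rate at least $1/4$.

*Second fact.* Let the *outward* vector $\mathbf v$ be $\mathbf x-\mathbf c$, with its component normal to the straddled facet removed if there is such a facet. Then $\|\mathbf v\|\le1/2$, and motion along $\mathbf v$ crosses no jump of $\sigma$ in $X$. Near almost every point of $X$, the function $\rho$ is a signed coordinate measured from $\mathbf c$. Hence $\partial_{\mathbf v}\rho\ge\rho(\mathbf x)-2r$ on $X$.

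We now take cases. In Cases 1 and 3 the last term of (5) matters only in the cells $\mathbf c_{-1}$ and $\mathbf c_0$, where the forward direction is $\mathbf e_n$.

*Case 1: $\rho(\mathbf x)\le0.1$.* On $X$ we have $\lambda=0$ and $\kappa=-1$. Take $\mathbf v$ backward. The first and last terms of (5) do not decrease, and the third increases at rate at least $\tau/4$.

*Case 2: $0.1<\rho(\mathbf x)\le0.25$.* Take $\mathbf v$ outward. The first term increases at rate at least $25\cdot0.08=2$. The second has derivative at least $-1/2$, because $\lambda'\ge0$ and $x_n>0$ on $X$. Since $|\kappa'|\le40$, the last two terms together have derivative of magnitude at most $0.25$.

*Case 3: $0.25<\rho(\mathbf x)\le0.35$.* On $X$ we have $\lambda=\kappa=1$. Take $\mathbf v$ forward. The first two terms do not decrease, and the third increases at rate at least $\tau/4$. Where the last term matters, its derivative is at least $-0.01$, and the second term has derivative 1.

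*Case 4: $\rho(\mathbf x)>0.35$.* On $X$ the function $\psi$ is constant, $\lambda=1$, $\kappa\ge0$ and $|\kappa'|\le20$. Take $\mathbf v=\mathbf e_n$. Since the riverbed never steps downward, $\sigma$ is nondecreasing along $\mathbf v$ wherever $\kappa\ne0$. Thus $\partial_{\mathbf v}a\ge1-0.2-0.01$.

It remains to check feasibility. On the top and side faces of $P$ we are in Case 4, and $-\mathbf e_n$ is feasible unless $\mathbf x$ is also on the bottom face. On the bottom face, $-\mathbf v=\mathbf e_n$ in Case 1, and $\mathbf v$ is horizontal in Case 2. Both are feasible.

Finally, suppose $x_n=1/2$ and $\rho(\mathbf x)>0.25$. Here we use instead

$$\mathbf v=(x_1-1,\dots,x_{n-1}-1,0)/\bar\rho(\mathbf x),$$

for which $-\mathbf v$ is feasible. On $X$ we have $\partial_{\mathbf v}\bar\rho\ge1-2r/0.25=0.92$ and $\min(\rho,\frac12)=\min(\bar\rho,\frac12)$. Moreover, $\lambda=1$ and $\kappa'\le0$ on $X$, while $\sigma$, where defined, is negative and constant along $\mathbf v$. So the first three terms of (5) do not decrease. The fourth increases at rate at least $0.92\cdot0.49\,\tau>\tau/4$. ∎

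**Lemma 4.** *If $f$ is a copy of the landscape (5), every $\tau/(7n)$-KKT point of $f$ on $P$ is within distance $r$ of the sink cell.*

**Proof.** Let $\mathbf x$ and $\mathbf v$ be as in Lemma 3. The function $a$ is $O(N)$-Lipschitz on each cell and bounded by $2N$. Hence $\partial_{\mathbf v}a$ is a measure with total variation $N^{O(1)}$ per period. By Lemma 3 and (3),

$$\partial_{\mathbf v}(a*\phi)(\mathbf x)=\big((\partial_{\mathbf v}a)*\phi\big)(\mathbf x)\ge\tau/4-N^{O(1)}25^{-j}\ge\tau/5$$

for large $C_0$. Therefore $\partial_{\mathbf v}f(\mathbf x)\ge\tau/5-nN^{-n-1}>\tau/7$. At a $\tau/(7n)$-KKT point, feasibility of $-\mathbf v$ would give $\partial_{\mathbf v}f(\mathbf x)\le\tau/7$. ∎

We turn to the combinatorial part.

**Lemma 5.** *For every deterministic procedure that reads at most $K^{n-1}/(8n)$ labels, there is a riverbed whose sink it does not read.*

**Proof.** Let $m=n-1$. Call a layer *light* if at most $K^{m-1}/(4m)$ of its cells have been read, and *heavy* otherwise. At most $K/2$ layers ever become heavy.

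We claim that the unread cells of a light layer have a connected component of size at least $\frac34K^m$. Join each ordered pair of cells in the layer by correcting the coordinates one at a time. Each cell lies on at most $mK^{m+1}$ of these $K^{2m}$ paths, so at least three quarters of the paths avoid all read cells. The squares of the component sizes therefore sum to at least $\frac34K^{2m}$, and the claim follows. Call this component the *core* of the layer.

The adversary maintains a riverbed with three properties. Its sink lies in the core of a light layer $\ell$. It contains no other cell of that core. All layers $2,\dots,\ell-1$ are heavy. Initially the sink is $\mathbf c_1$.

When a cell is requested, the adversary first counts it as read, then updates the riverbed, and then answers. An update is needed only for a request in layer $\ell$. Let $C$ be the core of that layer before the request.

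Suppose the layer stays light. Its new core $C'$ is contained in $C$, since both have more than half of the cells. If the sink is not in $C'$, extend the riverbed by a simple path in $C$, stopping at the first cell of $C'$.

Suppose the layer becomes heavy. Let $\ell'$ be the lowest light layer above it, which exists because $2+K/2\le K$. At least half of the $K^m$ vertical columns meet both $C$ and the core of layer $\ell'$. Fewer than a quarter of the columns contain a read cell. Choose a column that meets both sets and contains no read cell. Extend the riverbed within $C$ to this column, and then up to layer $\ell'$.

Both updates restore the three properties. They change labels only at cells for which no answer has yet been given. The final riverbed is therefore consistent with all answers, and its sink is unread. ∎

**Lemma 6.** *Let $n\ge3$ and $h=\lfloor(n-1)/2\rfloor$. There is a distribution on riverbeds under which any procedure reading at most $K^h/(4n)$ labels reads the sink with probability at most $1/4$.*

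**Proof.** Use the last $h$ coordinates as a clock. The clock follows a fixed Hamiltonian path through $\{1,\dots,K\}^{h-1}\times\{2,\dots,K\}$ that starts at $(1,\dots,1,2)$ and never goes downward. It has at least $K^h/2$ positions, called ticks.

Call the other $m=n-h$ coordinates hidden, and note that $m-1\ge h$. At tick $i$, the riverbed moves straight along hidden coordinate number $i$ (mod $m$) to an independent uniform value in $\{1,\dots,K\}$. It then advances the clock, unless this is the last tick. The labels at tick $i$ depend only on the first $i$ random values.

Fix the procedure's coins. Consider a modified run in which the $t$-th read is answered "not in the riverbed" if the cell belongs to a tick later than $tm$, and is answered truthfully otherwise. In this run, the $t$-th cell requested depends only on the first $(t-1)m$ random values. If its tick is later than $tm$, then the $m-1$ hidden coordinates that are stationary at that tick were drawn after those values. So the answer is false with probability at most $K^{1-m}\le K^{-h}$.

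With probability at least $3/4$, no answer is false, and the modified run is the real one. In that event the sink is not read, because the last tick is always later than $tm$. ∎

We can now assemble the bound. By (2), a copy $f$ has magnitude at most $e^{O(N\log N)}$ at all complex points with $\|\operatorname{Im}\mathbf z\|\le N$. Hence there is a number $\mu=Me^{-O(N\log N)}$, independent of the riverbed, such that

$$\mathbf x\mapsto\mu f\big(Kx_1+\tfrac12,\dots,Kx_n+\tfrac12\big)$$

belongs to $\mathcal A(M)$ for every copy $f$. We may choose $N=\Theta(L/\log L)$, of the form required in Section 3, so that $\epsilon\le\mu K\tau/(7n)$.

Suppose an algorithm finds $\epsilon$-KKT points in $\mathcal A(M)$ with $Q$ queries. We may assume $Q\le N^n$. By Lemma 4, on every copy it finds a point within distance $r$ of the sink. By Lemma 2, some procedure finds such a point with $16R^nQ$ reads. With at most $3^n$ further reads, it reads the sink. Lemmas 5 and 6 now give the main result.

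**Theorem 2.** *Fix $n\ge2$ and let $L=\log(M/\epsilon)$ be sufficiently large. Every deterministic algorithm that finds an $\epsilon$-KKT point of each $f\in\mathcal A(M)$ from exact values and gradients requires $\Omega\big((L/\log L)^{n-1}\big)$ queries in the worst case. For $n\ge3$, every randomized algorithm requires $\Omega\big((L/\log L)^{\lfloor(n-1)/2\rfloor}\big)$ queries.*

## 5 Comparison with global minima and fixed points

For deterministic global minimization within $\epsilon$ in value, the complexity on $\mathcal A(M)$ is $\Theta(L^n)$ by a classical argument (compare Novak [1988]). Interpolation gives the upper bound.

For the lower bound, answer all $Q$ queries with zeros. There is a nonzero trigonometric polynomial $p$ of period 1 and degree $O(Q^{1/n})$ that vanishes, together with its gradient, at all query points and at the output. Scale it so that $\min p=-\sup|p|=-Me^{-O(Q^{1/n})}$ and $p\in\mathcal A(M)$. The output is wrong for $p$ unless $Q=\Omega(L^n)$.

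Now consider maps $\mathbf u:I^n\to I^n$ such that each coordinate of $\mathbf u(\mathbf x)-\mathbf x$ belongs to $\mathcal A(1)$. A query returns $\mathbf u$ and its Jacobian, and we seek $\mathbf x$ with $\|\mathbf u(\mathbf x)-\mathbf x\|\le\epsilon$. Here $L=\log(1/\epsilon)$.

For the upper bound we use bisection guided by topological degree. Let $\mathbf o$ be the center of $I^n$, and put

$$\mathbf F(\mathbf x)=\mathbf u(\mathbf x)-\mathbf x+\tfrac\epsilon4(\mathbf o-\mathbf x).$$

This field points strictly inward on the boundary, so its degree on $I^n$ is nonzero. Given a box of nonzero degree, bisect a longest side, and interpolate $\mathbf F$ within $\epsilon/8$ on all facets of both halves.

If an interpolant has norm at most $\epsilon/2$ at some point, that point is a solution. Otherwise, any two continuous fields within $\epsilon/8$ of the interpolants are joined on these facets by a nonvanishing straight-line homotopy. The interpolants thus determine the degrees of both halves, and we keep a half of nonzero degree. After $O(L)$ rounds the box contains a zero of $\mathbf F$ and is so small that all its points are solutions. By (1), the cost is as in Theorem 1.

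For the lower bound we use Theorem 2.2 of Chen and Teng [2007]. Consider maps $\mathbf g:\{1,\dots,K\}^n\to\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ such that $\mathbf c+\mathbf g(\mathbf c)$ always lies in the grid, and no two points at distance 1 have opposite nonzero values. Every such map has a zero. Their theorem states that a randomized algorithm needs $\Omega(K^{n-1})$ expected evaluations of $\mathbf g$ to find one, in the worst case.

For $\mathbf c\in\{0,\dots,K+1\}^n$, let $\hat{\mathbf c}$ be the coordinatewise projection of $\mathbf c$ onto the grid. Define a vector landscape, constant on each cell, by

$$a_i=g_i(\hat{\mathbf c})+\mathbf 1[c_i=0]-\mathbf 1[c_i=K+1].$$

Let $\mathbf F$ now denote a copy of $a$, and let $\mathbf x\in[0,K+1]^n$. Suppose that $\mathbf g(\hat{\mathbf c})\ne\mathbf 0$ for every cell $\mathbf c$ within distance $r$ of $\mathbf x$. On these cells no coordinate of $a$ takes both signs, and $\|a\|_1\ge1$. So some sign vector $\mathbf v$ satisfies $\mathbf v^Ta\ge1$ on all of them. By (3), $\|\mathbf F(\mathbf x)\|\ge1/(2n)$.

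Similarly, $F_i>0$ for $0\le x_i\le1/4$, and $F_i<0$ for $K+3/4\le x_i\le K+1$. For a suitable $\mu=e^{-O(N\log N)}$, the map

$$\mathbf u(\mathbf x)=\mathbf x+\mu\mathbf F((K+1)\mathbf x)$$

therefore sends $I^n$ into itself and belongs to our class. Choose $N=\Theta(L/\log L)$ with $\epsilon<\mu/(2n)$. Any approximate fixed point of $\mathbf u$ then locates a zero of $\mathbf g$ among at most $3^n$ candidates.

By Lemma 2, an algorithm with $Q\le N^n$ queries yields a procedure that finds a zero with $O(Q)$ evaluations of $\mathbf g$ and probability at least $3/5$. Repeating it until it succeeds shows that $Q=\Omega(K^{n-1})$. We have proved the following.

**Theorem 3.** *Fix $n\ge2$ and let $L=\log(1/\epsilon)$ be sufficiently large. For the analytic maps above, an $\epsilon$-approximate fixed point can be found deterministically with $O(L^{n-1})$ queries if $n\ge3$, and with $O(L\log L)$ queries if $n=2$. Every algorithm, deterministic or randomized, requires $\Omega\big((L/\log L)^{n-1}\big)$ queries.*

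Under a Lipschitz condition, Vavasis found that the exponent for local minima is bounded independently of $n$. For fixed points it grows with $n$ (Hirsch, Papadimitriou and Vavasis [1989]). For analytic data in fixed dimension, the two problems have the same deterministic exponent.

## 6 Conclusions

A riverbed can be hidden in an analytic function, even from an algorithm that receives exact real numbers. In fixed dimension $n\ge2$, the deterministic exponent of $\log(M/\epsilon)$ is $n-1$ for local minima and fixed points, and $n$ for global minima.

Two gaps remain. Our bounds differ by powers of $\log\log(M/\epsilon)$, and we do not know which is closer to the truth. For randomized local minimization we have only placed the exponent between $\lfloor(n-1)/2\rfloor$ and $n-1$. On a finite grid, random sampling lowers the exponent of local search to $n/2$. Can it do the same for analytic functions, whose valleys may be exponentially thin?

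## References

S. Bubeck and D. Mikulincer [2020], How to trap a gradient flow, *Proc. COLT*; arXiv:2001.02968.

X. Chen and S.-H. Teng [2007], Paths beyond local search: a nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088.

M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis [1989], Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5:379–416.

A. Hollender and M. Zampetakis [2023], The computational complexity of finding stationary points in non-convex optimization, *Proc. COLT*; arXiv:2310.09157.

H. J. Landau [1967], Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* 117:37–52.

D. C. Llewellyn, C. Tovey and M. Trick [1989], Local optimization on graphs, *Discrete Appl. Math.* 23:157–178.

E. Novak [1988], *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer.

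L. N. Trefethen [2013], *Approximation Theory and Approximation Practice*, SIAM.

S. A. Vavasis [1990], Black-box complexity of local minimization, Technical Report 90-1132, Cornell University; also *SIAM J. Optim.* 3 (1993):60–80.

S. Zhang [2006], New upper and lower bounds for randomized and quantum local search, *Proc. STOC*.

H. Zhou, M. Sugiyama and T. Suzuki [2026], Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds, arXiv:2610.02791.

arXiv:2612.42959, Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.

arXiv:2612.44190, Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.

arXiv:2612.46252, Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.
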